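# A single-letter formula for the exact sequential PPT entanglement cost of channels with one sender, and the depth it requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact entanglement cost of a finite-dimensional bipartite state under PPT operations is known to equal one semidefinite program, level $\lfloor D/2\rfloor$ of a hierarchy, where $D$ is the total dimension. We extend this formula to every finite-dimensional channel whose input is held by one party and whose output may be shared by both. The same rate is optimal for parallel simulation, for sequential simulation against adaptively chosen inputs, and, as an infimum, for a single use with a catalyst that is returned exactly and uncorrelated. The proof constructs a catalyst that depends only on the level of the hierarchy and the accuracy in rate. We also prove that the level is optimal up to a constant factor. Whenever both local dimensions exceed an absolute constant, some states require a level proportional to $D$, in both the lower and the upper hierarchy.

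---

*Introduction.*—Entanglement cost measures how many Bell pairs two separated parties must spend to produce a given resource [1]. It becomes more tractable when local operations and classical communication are replaced by the larger class of PPT operations [2]. Audenaert, Plenio, and Eisert began the study of the zero-error cost in this setting [3].

Wang and Wilde [4] stated that the exact PPT cost of every state equals the value $E_\kappa$ of a semidefinite program (SDP). They stated the corresponding formula for the parallel and sequential costs of point-to-point channels [5]. Their lower bounds relied on additivity of $E_\kappa$, which Lami, Mele, and Regula disproved [6,7].

For states, the theorem has since been repaired. Reference [6] introduced a lower and an upper SDP hierarchy converging to the cost. Brinster *et al.* showed that no fixed level of the lower hierarchy is always exact, and left the same question open for the upper one [8]. Song, Zong, and Yang solved the two-qutrit case [9]. The strongest general result is due to Mele, Sen, and Lami [10]: level $\lfloor D/2\rfloor$ is exact in total dimension $D$.

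These results leave two questions. The first is whether the formula survives when the target is a channel and each output is due before the next input arrives. The rates in [6,10] are achieved by acting on all copies at once, which a sequential simulator cannot do. To our knowledge, the best general sequential rate has remained the rate $E_\kappa$ of [5]. The second question is whether the level must grow linearly with $D$. Level one suffices when either party holds a qubit, and the convergence rate in [6] depends only on the smaller local dimension.

In this paper we answer both questions. Theorem 1 determines the sequential cost of every finite-dimensional channel with one sender. States are the case of a trivial input, and the theorem of [10] is used in the proof. The main new ingredient is a catalyst that carries the hierarchy from one round to the next. Theorem 2 shows that the level cannot be reduced by more than a constant factor once both local dimensions are large enough. Proofs are in the Supplemental Material.

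All systems are finite-dimensional, and logarithms are binary. We write $X^\Gamma$ for the transpose of $X$ on Bob's systems, $\|\cdot\|$ for the operator norm, and $\Phi^M$ for the standard maximally entangled state of Schmidt rank $M$. A bipartite channel $\Lambda$ is *PPT* if $\Gamma\circ\Lambda\circ\Gamma$ is completely positive, or equivalently if its Choi operator has positive partial transpose.

Our targets are channels $\mathcal N_{A\to A'B'}$ in which Alice holds $A$ and $A'$ and Bob holds $B'$. Trivial $A$ gives a bipartite state, and trivial $A'$ gives a point-to-point channel. We put
$$J=\sum_{i,j}|i\rangle\langle j|_A\otimes\mathcal N(|i\rangle\langle j|),\qquad D=d_Ad_{A'}d_{B'}.$$

*Exact simulation costs.*—Let $C^{\rm par}_n(\mathcal N)$ be the least $\log M$ for which a PPT channel consuming $\Phi^M$ implements $\mathcal N^{\otimes n}$ exactly.

A *sequential* simulation [5] consists of $n$ PPT channels linked by memories of Alice and Bob, initially in the state $\Phi^M$. The $i$th channel receives the $i$th input and releases the $i$th output. The result must be perfectly indistinguishable from $n$ uses of $\mathcal N$, even to a tester with quantum memory who prepares each input from earlier outputs. Let $C_n^{\rm seq}(\mathcal N)$ be the least such $\log M$. A tester may prepare all inputs in advance, so $C_n^{\rm par}\le C_n^{\rm seq}$. Define
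$$E_{\rm PPT}=\limsup_{n\to\infty}\frac{C_n^{\rm par}}n,\qquad E^{\rm seq}_{\rm PPT}=\limsup_{n\to\infty}\frac{C_n^{\rm seq}}n .$$
For a state, $E_{\rm PPT}$ is the cost studied in [3,4,6,10].

Finally, let $E^{\rm cat}_{\rm PPT}(\mathcal N)$ be the infimum of $\log(M'/M)$ over positive integers $M,M'$, bipartite states $\omega$, and PPT channels $\Lambda$ with
$$\Lambda(\omega\otimes\Phi^{M'}\otimes X)=\omega\otimes\Phi^{M}\otimes\mathcal N(X)\quad\text{for all operators }X\text{ on }A. \tag{1}$$
The catalyst $\omega$ is returned in a tensor product with everything else. Correlated catalysts define a different task, whose cost can be lower [11].

*$\chi$-entanglement.*—Put $X^{[k]}=X$ for even $k$ and $X^{[k]}=X^\Gamma$ for odd $k$. Write $X\ge_kY$ if $X^{[k]}\ge Y^{[k]}$. A *chain of length $q\ge1$* is a list of Hermitian operators $X_0,\dots,X_q$ with
$$X_0\ge0,\qquad X_k\ge_k\pm X_{k-1}\quad(1\le k\le q).$$
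It is *closed* if also $X_q\ge_{q+1}0$. Define the SDPs
$$\begin{aligned}
\chi_p(\mathcal N)&=\min\{\|\operatorname{Tr}_{A'B'}X_{p+1}\|:\ \text{chains of length }p+1\text{ with }X_0=J\},\\
\kappa_q(\mathcal N)&=\min\{\|\operatorname{Tr}_{A'B'}X_{q}\|:\ \text{closed chains of length }q\text{ with }X_0=J\}.
\end{aligned}$$
For states these are the hierarchies of [6], with $\log\chi_0$ the logarithmic negativity and $\log\kappa_1=E_\kappa$. We use two known facts about states.

- **Fact A** [6]. For all $p\ge0$ and $q\ge1$, $\log\chi_p(\rho)\le E_{\rm PPT}(\rho)\le\log\kappa_q(\rho)$. Moreover, $E_{\rm PPT}$ is additive on tensor products.
- **Fact B** [10, Theorem 1]. If $\rho$ has total dimension $D$ and $p\ge\lfloor D/2\rfloor$, then $E_{\rm PPT}(\rho)=\log\chi_p(\rho)$.

We call $E_\chi(\mathcal N):=\log\chi_{\lfloor D/2\rfloor}(\mathcal N)$ the $\chi$-entanglement of $\mathcal N$. A short minimax argument transfers Fact B to channels.

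**Proposition 1.** *For a full-rank state $\sigma_A$, let $\rho_\sigma=\sigma^{1/2}J\sigma^{1/2}$, a state on $AA':B'$. For every $q\ge\lfloor D/2\rfloor+1$,*
$$E_\chi(\mathcal N)=\log\kappa_q(\mathcal N)=\sup_{\sigma>0}E_{\rm PPT}(\rho_\sigma).$$

*One-shot exact entanglement cost.*—The central step is to achieve the rate $\log\kappa_q$ in a single round.

**Proposition 2 (Universal catalyst).** *Let $q\ge1$, and let $L\ge5$ be a power of $5$. There is a bipartite state $\omega$, depending only on $q$ and $L$ and with Bob's dimension $L^{3^q-1}$, that has the following property. For every channel $\mathcal N_{A\to A'B'}$ of any finite dimensions and all positive integers $M,M'$ with*
$$M'\ge\Big(1+\frac{27}L\Big)\kappa_q(\mathcal N)\,M+3,$$
*some PPT channel satisfies (1).*

For a target state, a catalyst can be built from stored copies of the target [12]. Uses of a channel cannot be stored in this way. We instead build a closed chain whose members, after rescaling, are close to mutually orthogonal projectors. The simulator pairs its $k$th member with the $k$th member of an optimal chain for $\mathcal N$. Near orthogonality makes the cost a maximum over $k$ rather than a sum, up to the factor $1+27/L$.

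*Exact entanglement cost.*—Reusing the catalyst gives our main result.

**Theorem 1.** *For every finite-dimensional channel $\mathcal N_{A\to A'B'}$ whose input is held by Alice,*
$$E_{\rm PPT}(\mathcal N)=E^{\rm seq}_{\rm PPT}(\mathcal N)=E^{\rm cat}_{\rm PPT}(\mathcal N)=E_\chi(\mathcal N).$$
*With $q=\lfloor D/2\rfloor+1$, every $n\ge1$ satisfies*
$$nE_\chi(\mathcal N)\le C_n^{\rm par}(\mathcal N)\le C_n^{\rm seq}(\mathcal N)\le nE_\chi(\mathcal N)+3^q\log(5n)+39. \tag{2}$$

The upper bound in (2) includes the cost of preparing the catalyst. For a fixed channel, answering adaptive inputs one at a time therefore costs only $O(\log n)$ more ebits than receiving them together.

*Depth of the hierarchies.*—The level in the definition of $E_\chi$ has the right order, already for states.

**Theorem 2.** *There are absolute constants $c>0$ and $d_0$ such that, for all $d_1,d_2\ge d_0$, some state $\rho$ on $\mathbb C^{d_1}\otimes\mathbb C^{d_2}$ satisfies*
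$$\log\chi_p(\rho)<E_{\rm PPT}(\rho)<\log\kappa_{p+1}(\rho)\qquad\text{for all integers }0\le p\le c\,d_1d_2 .$$

Together with [10], this shows that for $d_1,d_2\ge d_0$ the first level exact on all states is $\Theta(d_1d_2)$ in each hierarchy. In particular, that level is not bounded by any function of the smaller local dimension. The second inequality answers the question of [8]: no fixed level of the upper hierarchy is always exact.

*Conclusions.*—One SDP gives the exact PPT cost of states and of channels with one sender, in the parallel, sequential, and catalytic settings. Within these hierarchies its depth is optimal up to a constant factor, once both local dimensions exceed $d_0$. The catalyst and $d_0$ are very large, and $c$ is very small. We do not treat infinite-dimensional systems or channels that take quantum inputs from both parties [13].

---

# Supplemental Material

Sections I–IV prove Theorem 1. Section V proves Theorem 2 and does not use the catalyst.

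## I. Properties of $\chi$-entanglement

Every chain has $X_k\ge_k0$. The marginal $R_k=\operatorname{Tr}_{A'B'}X_k$ is unaffected by $\Gamma$, so a chain starting at $J$ satisfies
$$I=R_0\le R_1\le\dots\le R_q. \tag{S1}$$
Hence $\|X_k\|_2\le\operatorname{Tr}X_k\le d_A\|R_q\|$. A large multiple of $I$ is feasible for all $X_k$ with $k\ge1$, so the minima defining $\chi_p$ and $\kappa_q$ are attained. Truncating a chain shows that $\chi_p$ is nondecreasing in $p$. Repeating the last member of a closed chain shows that $\kappa_q$ is nonincreasing in $q$.

The next two observations are known from the study of states [4,6,8].

**Lemma S1.** *The termwise tensor product of closed chains of equal length is a closed chain. The sum $S=\sum_{k=0}^qX_k$ of a closed chain satisfies $S\ge0$ and $S^\Gamma\ge0$.*

**Proof.** The first claim follows from
$$2(X_k\otimes Y_k\pm X_{k-1}\otimes Y_{k-1})=(X_k+X_{k-1})\otimes(Y_k\pm Y_{k-1})+(X_k-X_{k-1})\otimes(Y_k\mp Y_{k-1}).$$
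The grouping $X_0+(X_1+X_2)+\cdots$ gives $S\ge0$, and the grouping $(X_0+X_1)+(X_2+X_3)+\cdots$ gives $S^\Gamma\ge0$. An unpaired last term is covered by $X_q\ge_{q+1}0$. ∎

**Proof of Proposition 1.** First let $\rho$ be a state of total dimension $D$, and let $p\ge\lfloor D/2\rfloor$. Fact B gives $\chi_p(\rho)=\chi_{p+1}(\rho)$. As observed in [6,10], an optimal chain of length $p+2$ then has $\operatorname{Tr}(X_{p+2}-X_{p+1})=0$. So $X_{p+2}=X_{p+1}$, and its truncation to length $p+1$ is closed. Thus
$$\log\kappa_{p+1}(\rho)=\log\chi_p(\rho)=E_{\rm PPT}(\rho). \tag{S2}$$

For a channel, $\|R_{p+1}\|=\max_\sigma\operatorname{Tr}[\sigma R_{p+1}]$. The states $\sigma$ form a compact convex set and the chains form a convex set. The minimax theorem therefore gives
$$\chi_p(\mathcal N)=\max_\sigma g(\sigma),\qquad g(\sigma)=\inf_{\text{chains}}\operatorname{Tr}[\sigma R_{p+1}].$$
Since $g((1-\epsilon)\sigma+\epsilon I/d_A)\ge(1-\epsilon)g(\sigma)$, the maximum equals the supremum over $\sigma>0$.

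For $\sigma>0$, conjugation by $\sigma^{1/2}$ commutes with $\Gamma$. It maps the chains starting at $J$ bijectively onto those starting at $\rho_\sigma$, so $g(\sigma)=\chi_p(\rho_\sigma)$. The same argument for closed chains gives $\kappa_q(\mathcal N)=\sup_{\sigma>0}\kappa_q(\rho_\sigma)$. Now apply (S2). ∎

## II. Partial transposition as a Fourier multiplier

Let $G$ be a finite abelian group, with dual $\widehat G$ written additively. Let $\mathbb E$ be the uniform average on $G$, and put $\hat f(\xi)=\mathbb E[f\bar\xi]$. Suppose that $s:\widehat G\to\{\pm1\}$ satisfies $s(0)=1$ and $s(-\xi)=s(\xi)$. Then $\widehat{Tf}=s\hat f$ defines an involution $T$ on real even functions. It fixes constants and preserves the mean.

Both of our constructions use the following lemma. It combines two standard devices: the passage from Fourier to Schur multipliers (see [14]) and unitaries with prescribed commutation signs (see [15]).

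**Lemma S2.** *There are a bipartite system with Bob's dimension $|G|$ and an injective unital algebra homomorphism $\pi$, from real even functions on $G$ to real symmetric matrices on this system, such that*
$$\pi(f)^\Gamma=\pi(Tf),\qquad \operatorname{Tr}\pi(f)=\mathbb E[f]\operatorname{Tr}I.$$

**Proof.** Give Alice one qubit for each unordered pair $\{\xi,\zeta\}$ with $s(\xi-\zeta)=-1$. On that qubit let one of $u_\xi,u_\zeta$ act as Pauli $X$ and the other as Pauli $Z$, and let every other $u$ act trivially. The resulting tensor products are real symmetric unitaries with $u_\xi u_\zeta=s(\xi-\zeta)u_\zeta u_\xi$. Set
$$\pi(f)=\sum_{\xi,\zeta}\hat f(\xi-\zeta)\,u_\xi u_\zeta\otimes|\xi\rangle\langle\zeta| .$$
The matrix $C_f=(\hat f(\xi-\zeta))_{\xi,\zeta}$ represents multiplication by $f$ in the character basis. Moreover, $\pi(f)$ is the conjugate of $I\otimes C_f$ by the real unitary $\sum_\xi u_\xi\otimes|\xi\rangle\langle\xi|$. This proves everything except the formula for $\Gamma$. Since $\hat f$ and $s$ are even,
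$$\pi(f)^\Gamma=\sum_{\xi,\zeta}\hat f(\zeta-\xi)s(\zeta-\xi)\,u_\zeta u_\xi\otimes|\zeta\rangle\langle\xi|=\pi(Tf).\qquad∎$$

## III. One-shot exact cost with a universal catalyst

### A. The catalyst

**Lemma S3.** *Let $q\ge1$, and let $L\ge5$ be a power of $5$. On a system with Bob's dimension $L^{3^q-1}$ there is a closed chain of real symmetric matrices $F_0,\dots,F_q$ with the following properties. The operator $F_0$ is a nonzero projector with $\|F_0^\Gamma\|\le1$. The numbers $t_k=\operatorname{Tr}F_k/\operatorname{Tr}F_0$ satisfy*
$$\sum_{k=1}^qt_k|F_k|\le\Big(1+\frac{27}L\Big)I,\qquad\sum_{k=1}^qt_k|F_k^\Gamma|\le\Big(1+\frac{27}L\Big)I. \tag{S3}$$

**Proof.** Put $\theta_k=L^{3^{q-k}}$ for $1\le k\le q$. Then $\theta_k=L(\theta_{k+1}\cdots\theta_q)^2$, and $\theta_{k-1}=\theta_k^3$ for $k\ge2$. Let $G_k$ be the additive group of the field with $\theta_k^2$ elements. The group $G=G_1\times\dots\times G_q$ has order $L^{3^q-1}$.

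Let $\eta_k$ be the quadratic character of the $k$th field, with $\eta_k(0)=0$. It is even because $\theta_k^2\equiv1\pmod4$, so $\hat\eta_k$ is real and even. We have $\hat\eta_k(0)=0$. A quadratic Gauss sum over this field has modulus $\theta_k$, so $\hat\eta_k=\pm1/\theta_k$ at every nonzero frequency.

Apply Lemma S2 with $s(0)=1$ and
$$s(\xi)=\theta_k\hat\eta_k(\xi_k),\qquad\text{where }k\text{ is the first index with }\xi_k\ne0 .$$

Let $\Pi_k$ be the indicator of $z_{k+1}=\dots=z_q=0$, so that $\Pi_q=1$. The functions $f_k=\Pi_k-\Pi_{k-1}$, for $1\le k\le q$, are indicators of disjoint sets. The function
$$\Pi_{k-1}-\theta_k^{-2}\Pi_k=(\delta_{z_k,0}-\theta_k^{-2})\Pi_k$$
contains only frequencies whose first nonzero coordinate is the $k$th. Therefore
$$T\Pi_{k-1}=\theta_k^{-1}\eta_k(z_k)\Pi_k+\theta_k^{-2}T\Pi_k .$$
Since $|\eta_k(z_k)\Pi_k|=f_k$ and $T\Pi_q=1$, downward induction gives the pointwise bounds
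$$|T\Pi_{k-1}|\le\theta_k^{-1}f_k+\theta_k^{-2}\le2/\theta_k\le1. \tag{S4}$$

Define
$$h_0=\Pi_0,\qquad h_k=f_k+\frac5{\theta_k}\quad(1\le k<q),\qquad h_q=1-\Pi_{q-1}-T\Pi_{q-1}+\frac5{\theta_q}.$$
Then $Th_q=h_q$, and $f_k+3/\theta_k\le h_k\le f_k+7/\theta_k$ for $1\le k\le q$.

For $2\le k\le q$, (S4) gives $|Th_{k-1}|\le|T\Pi_{k-1}|+7/\theta_{k-1}$. For $k=1$ we have $Th_0=T\Pi_0$. In both cases,
$$|Th_{k-1}|\le\theta_k^{-1}f_k+\theta_k^{-2}+7\theta_k^{-3}\le h_k/\theta_k. \tag{S5}$$
Consequently
$$F_k=\frac{\pi(T^kh_k)}{\theta_1\cdots\theta_k}\qquad(0\le k\le q)$$
is a chain. It is closed because $Th_q=h_q\ge0$. Its first member $\pi(\Pi_0)$ is a nonzero projector, and $\|F_0^\Gamma\|\le1$ by (S4).

It remains to prove (S3). Since $\mathbb Eh_0=(\theta_1\cdots\theta_q)^{-2}$, for $k\ge1$ we have $t_kF_k=c_k\pi(T^kh_k)$, where
$$c_k=(\theta_{k+1}\cdots\theta_q)^2\,\mathbb Eh_k\le(\theta_{k+1}\cdots\theta_q)^2\Big(\mathbb E\Pi_k+\frac5{\theta_k}\Big)=1+\frac5L .$$
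By (S5), $|Th_k|\le3/\theta_{k+1}$ for $k<q$. Using also $Th_q=h_q$, we obtain
$$\sum_{k=1}^q\max\{h_k,|Th_k|\}\le\sum_{k=1}^qf_k+10\sum_{k=1}^q\theta_k^{-1}\le1+\frac{11}L .$$
Finally, $(1+5/L)(1+11/L)\le1+27/L$ for $L\ge5$. ∎

### B. The simulating channel

**Proof of Proposition 2.** Take the chain of Lemma S3 and put $\omega=F_0/\operatorname{Tr}F_0$. Let $(X_k)$ attain $\kappa_q(\mathcal N)$, with marginals $R_k$ as in (S1). Define
$$H_0=\Phi^{M'},\quad H_k=\frac{I-\Phi^{M'}}{M'-1},\qquad Z_0=\Phi^M,\quad Z_k=\frac IM\qquad(1\le k\le q).$$
The operators $H_k$ come from the measurement used in [3,4]. Both lists are closed chains, because $(\Phi^m)^\Gamma$ is $1/m$ times the swap operator and hence $H_1^\Gamma\ge I/M'$. Set
$$J_0=\sum_{k=0}^q\ \underbrace{F_k\otimes H_k}_{\text{incoming resources}}\ \otimes\ \underbrace{\frac{F_k}{\operatorname{Tr}F_0}\otimes Z_k}_{\text{outgoing resources}}\ \otimes\ (X_k)_{AA'B'} .$$
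By Lemma S1, $J_0\ge0$ and $J_0^\Gamma\ge0$.

The resource states are real, $\operatorname{Tr}[H_k\Phi^{M'}]=\delta_{k0}$, and $\operatorname{Tr}[F_0\omega]=1$. Hence the map with Choi operator $J_0$ satisfies (1). We now complete it to a channel.

Its input marginal, up to the order of factors, is
$$Q=\Phi^{M'}\otimes F_0\otimes I_A+\frac{I-\Phi^{M'}}{M'-1}\otimes K,\qquad K=M\sum_{k=1}^qt_kF_k\otimes R_k .$$
By (S1), $\pm F_k\otimes R_k\le\kappa_q(\mathcal N)|F_k|\otimes I$, and the same holds with $F_k^\Gamma$ in place of $F_k$. The system $A$ belongs to Alice, so $\Gamma$ does not act on $R_k$. Thus (S3) gives
$$\|K\|,\ \|K^\Gamma\|\le(1+27/L)\kappa_q(\mathcal N)M\le M'-3 .$$
The two terms of $Q$ have orthogonal supports, so $Q\le I$. Also,
$$\|Q^\Gamma\|\le\frac1{M'}+\frac{(M'+1)(M'-3)}{M'(M'-1)}\le1 .$$

Let $\tau$ be the maximally mixed state of all outputs. Then $J_0+(I-Q)\otimes\tau$ is positive, has positive partial transpose, and has input marginal $I$. It is therefore the Choi operator of a PPT channel. The added term does not affect (1), since $I-Q$ annihilates $\Phi^{M'}\otimes F_0\otimes I_A$. ∎

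## IV. $\chi$-entanglement equals the exact PPT entanglement cost

**Proof of Theorem 1.** We begin with the lower bounds. Alice can produce $\rho_\sigma$ by applying $\mathcal N$ to part of a local pure state. A parallel simulation with $\Phi^M$ thus prepares $\rho_\sigma^{\otimes n}$, and repeating it gives $nE_{\rm PPT}(\rho_\sigma)\le\log M$.

Similarly, (1) converts $\omega\otimes\Phi^{M'}$ into $\omega\otimes\Phi^M\otimes\rho_\sigma$. The cost of a state cannot increase under a PPT channel. By Fact A it is additive and equals $\log m$ on $\Phi^m$. Hence $E_{\rm PPT}(\rho_\sigma)\le\log(M'/M)$. Proposition 1 now gives
$$C_n^{\rm par}\ge nE_\chi,\qquad E^{\rm cat}_{\rm PPT}\ge E_\chi .$$

For the upper bounds, take $q=\lfloor D/2\rfloor+1$, so that $\kappa:=\kappa_q(\mathcal N)=2^{E_\chi(\mathcal N)}\ge1$. In Proposition 2 take the smallest admissible $M'$, and let $M\to\infty$ and then $L\to\infty$. This proves $E^{\rm cat}_{\rm PPT}\le E_\chi$.

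For $n$ rounds, we pass a shrinking maximally entangled state from round to round, as in [5], together with the catalyst. Choose a power $L$ of $5$ with $n<L\le5n$, and put $\beta=(1+27/L)\kappa$. Define $M_n=1$ and $M_{i-1}=\lceil\beta M_i+3\rceil$. Then
$$M_0\le(1+4n)\beta^n\le5n\,e^{27}\kappa^n .$$

Alice first prepares $\omega$ and teleports Bob's share, using $(3^q-1)\log L$ ebits. In round $i$ the parties apply Proposition 2 with $M'=M_{i-1}$ and $M=M_i$.

Equation (1) holds for all operators $X$, so by linearity it holds when the input is entangled with the tester's memory. Inductively, each round applies exactly $\mathcal N$ and leaves the simulator in the state $\omega\otimes\Phi^{M_i}$, in a tensor product with everything the tester holds. This is an exact sequential simulation. Its cost is
$$(3^q-1)\log L+\log M_0\le n\log\kappa+3^q\log(5n)+39 .$$
This proves (2). Dividing by $n$ and taking the limit completes the proof. ∎

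## V. Separations between the levels of the hierarchies

We construct a state whose optimal chain is unique and keeps changing for a number of steps proportional to the total dimension.

### A. A certificate of uniqueness

For a chain, put $\Sigma_k=(X_k+X_{k-1})/2$ and $\Delta_k=(X_k-X_{k-1})/2$. The chain inequalities say that $\Sigma_k,\Delta_k\ge_k0$. The next lemma is complementary slackness for the dual program of [6].

**Lemma S4.** *Let $X_0,\dots,X_q$ be a closed chain with $q\ge2$, $X_0\ne0$, and $\Delta_q\ne0$. Suppose that Hermitian operators $W_1,\dots,W_q$ and $V_k:=I-W_k-2\sum_{j>k}W_j$ satisfy, for every $k$,*
$$V_k,W_k\ge_k0,\qquad(V_k+W_k)^{[k]}>0,\qquad\operatorname{Tr}[V_k\Delta_k]=\operatorname{Tr}[W_k\Sigma_k]=0 .$$
*Then $\rho=X_0/\operatorname{Tr}X_0$ satisfies $\log\chi_{q-2}(\rho)<E_{\rm PPT}(\rho)<\log\kappa_{q-1}(\rho)$.*

**Proof.** Rescale the chain so that $X_0=\rho$. Put $Y_k=I-2\sum_{j>k}W_j$. Then $Y_k=V_k+W_k$, $Y_{k-1}=V_k-W_k$, and $Y_q=I$. For any chain $(X'_k)$ of length $q$ starting at $\rho$, telescoping gives
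$$\operatorname{Tr}X'_q-\operatorname{Tr}[Y_0\rho]=2\sum_{k=1}^q\big(\operatorname{Tr}[V_k\Delta_k']+\operatorname{Tr}[W_k\Sigma'_k]\big).$$
Every term on the right is nonnegative, because $\Gamma$ preserves the trace inner product. So $(X_k)$ is optimal, and all these terms vanish for any optimal chain $(X_k')$.

Suppose that an optimal chain has $X'_{k-1}=X_{k-1}$. Positive operators with zero trace inner product have zero product. Hence the operator
$$(\Delta'_k-\Delta_k)^{[k]}=(\Sigma'_k-\Sigma_k)^{[k]}$$
is annihilated by both $V_k^{[k]}$ and $W_k^{[k]}$, and it must vanish. By induction the optimal chain is unique.

This chain is closed, so Fact A gives $E_{\rm PPT}(\rho)=\log\operatorname{Tr}X_q$. The first inequality follows from $\chi_{q-2}(\rho)\le\operatorname{Tr}X_{q-1}<\operatorname{Tr}X_q$. If the second failed, repeating the last member of an optimal closed chain of length $q-1$ would give an optimal chain with $\Delta'_q=0$. This contradicts uniqueness. ∎

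### B. Two coupled projectors

**Lemma S5.** *For every sufficiently large $N\equiv1\pmod4$ there is a bipartite system with nonzero projectors $P_0,P_1$ and Hermitian operators $U_0,U_1$ such that $U_i^2=P_i$ and*
$$P_i^\Gamma P_{1-i}=-e_iP_{1-i},\qquad e_1=Ne_0>0,\qquad e_0e_1\to2/\pi,$$
$$P_0^\Gamma\le O(N^{-3/2})I,\qquad P_1^\Gamma\le O(N^{-1/2})I,\qquad\|U_i^\Gamma\|\le N2^{-(N-1)/2}.$$

**Proof.** Write $N=2r+1$, with $r$ even. Take $G=\mathbb F_2^N\times\mathbb F_2$, with elements $(x,y)$. Let $\operatorname{Maj}(\xi)=\operatorname{sgn}\sum_j(-1)^{\xi_j}$, and apply Lemma S2 with
$$s(\xi,0)=2\delta_{\xi,0}-\operatorname{Maj}(\xi),\qquad s(\xi,1)=(-1)^{\xi_1\xi_2+\dots+\xi_{2r-1}\xi_{2r}} .$$
We identify functions with the operators representing them. Let $P_i$ be the indicator that $x$ has Hamming weight $i$, and let $U_i=(-1)^yP_i$. Then
$$TP_0(x)=2^{1-N}-\widehat{\operatorname{Maj}}(x).$$

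By [16, Theorem 5.19], $\widehat{\operatorname{Maj}}$ vanishes at even weights, and at weight $2i+1$ it equals
$$(-1)^i\,\gamma\,\binom ri\Big/\binom{2r}{2i},\qquad\gamma=4^{-r}\binom{2r}r\sim\sqrt{\frac2{\pi N}} .$$
This is positive for $i=0$ and $i=r$. For other $i$ its modulus is at most $\gamma/r$, because $\binom{2r}{2i}\ge\binom ri^2$. Hence $TP_0\le2^{1-N}+\gamma/r$ everywhere. At weight one, $TP_0=-e_0$ with $e_0=\gamma-2^{1-N}$.

The function $TP_1$ is the sum of the translates of $TP_0$ by the $N$ unit vectors. This gives its upper bound and $TP_1(0)=-Ne_0$.

Finally, the Fourier sum for $TU_0$ factors over the $r$ pairs of coordinates and the last coordinate. Each pair contributes a factor of modulus $1/2$, so $|TU_0|\le2^{-r}$. Summing $N$ translates bounds $TU_1$. ∎

### C. Proof of Theorem 2

Subscripts on $P$, $U$, and $e$ are read modulo $2$. Take $N$ large enough that
$$0.6\le e_0e_1\le0.7,\qquad e_1>500. \tag{S6}$$
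Then $e_0\le1$ and $e_1\le\sqrt N$. Step 2 imposes one more absolute lower bound on $N$, after which $N$ is fixed.

*Step 1: blocks along a path.* Give Alice and Bob further registers of dimensions $\ell_1,\ell_2\ge6$. As for grid states [17], regard the product basis vectors $|i\rangle|j\rangle$ as sites of a grid, indexed from zero. Call a site even if $i+j$ is even.

There is a path of distinct even sites $x_0,\dots,x_q$, with steps $(\pm1,\pm1)$, such that
$$q+1=2\lfloor\ell_1/2\rfloor\,\nu,\qquad \nu=\lfloor(\ell_2-1)/2\rfloor. \tag{S7}$$
To obtain it, group the rows into consecutive pairs. In successive pairs, traverse the columns $0,\dots,2\nu-1$ and $2\nu,\dots,1$ alternately, always taking the even site.

Let $S_k=|x_{k-1}\rangle\langle x_k|+|x_k\rangle\langle x_{k-1}|$. For $1\le k\le q$ and a real symmetric $2\times2$ matrix $m$, define
$$\iota_k(m)=m_{11}|x_{k-1}\rangle\langle x_{k-1}|\otimes P_k+m_{22}|x_k\rangle\langle x_k|\otimes P_k+m_{12}S_k\otimes U_k,$$
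and put $\jmath_k(m)=\iota_k(m)^{[k]}$. Call the range of the projector $\iota_k(I)$ *block $k$*. On this block, $\iota_k(m)$ is unitarily equivalent to a direct sum of copies of $m$. Distinct blocks of the same parity are orthogonal.

Call a Hermitian operator $X$ *adapted* if, for each $j$, the operator $X^{[j]}$ preserves block $j$ and acts there as $\iota_j([X]_j)$ for some real symmetric matrix $[X]_j$. Its *remainder of parity $k$* is the restriction of $X^{[k]}$ to the orthogonal complement of all blocks $j\equiv k\pmod2$. Thus $X\ge_k0$ exactly when this remainder and all $[X]_j$ with $j\equiv k$ are positive semidefinite.

The operator $S_k^\Gamma$ is supported on the two odd corners of the unit square crossed by step $k$. By Lemma S5, $\jmath_k(m)$ is therefore adapted, with
$$[\jmath_k(m)]_j=\begin{cases}m,&j=k,\\ \operatorname{diag}(0,-e_km_{11}),&j=k-1,\\ \operatorname{diag}(-e_km_{22},0),&j=k+1,\\0,&\text{otherwise.}\end{cases} \tag{S8}$$

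*Step 2: the remainders.* Suppose that $m_1,\dots,m_q$ have nonnegative diagonal entries. Suppose also that their entries have modulus at most $7\sqrt N$ for even indices and at most $7$ for odd indices. We claim that, for $N$ above an absolute threshold,
$$\text{both remainders of }I-\sum_i\jmath_i(m_i)\text{ are at least }I/2. \tag{S9}$$

In parity $k$, only indices $i\not\equiv k$ contribute, through $\iota_i(m_i)^\Gamma$. These indices use disjoint pairs of even sites. By Lemma S5, their sum on the even sites is at most $O(N^{-1/2})I$.

On the odd sites, the $S_i^\Gamma$ are distinct edges of a graph of degree at most four. The sum there has norm at most $4\cdot7\sqrt N\cdot N2^{-(N-1)/2}$. Both bounds tend to zero independently of the path, which proves (S9). We now fix $N$.

*Step 3: prescribing the blocks.* Every list of $q$ real symmetric $2\times2$ matrices equals $([X]_j)_j$ for some $X=\sum_k\jmath_k(m_k)$. Indeed, by (S8) the only coupled unknowns are the pairs $\big((m_k)_{22},(m_{k+1})_{11}\big)$ with $k<q$. Each pair has coefficient matrix
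$$\begin{pmatrix}1&-e_{k+1}\\-e_k&1\end{pmatrix},$$
whose determinant is $1-e_0e_1\ge0.3$.

When all prescribed matrices equal $I$, the solution $m_k$ is diagonal, and each diagonal entry is $1$ or $(1+e_{k+1})/(1-e_0e_1)$. So (S9) applies to $\Omega=I-\sum_k\jmath_k(m_k)$. This operator has $[\Omega]_j=0$ for all $j$, and both of its remainders are positive definite.

*Step 4: the dual operators.* Put $a_k=0.55$ for even $k$ and $a_k=0.99$ for odd $k$. Define
$$y_k=1+2e_{k+1}a_{k+1}\quad(k<q),\qquad y_q=1,\qquad b_k=(1-a_k)y_k,$$
$$w_k=(\sqrt{a_k},\sqrt{b_k})^{\mathsf T},\qquad v_k=(\sqrt{a_k},\sqrt{b_k}/y_k)^{\mathsf T}.$$
Then $v_k^{\mathsf T}w_k=1$. Let $W_k=\jmath_k(w_kw_k^{\mathsf T})$, so that $W_k\ge_k0$, and define $V_k$ as in Lemma S4.

We have $y_k\le3\sqrt N$ for even $k$ and $y_k\le3$ for odd $k$. Thus (S9) shows that the remainders of $V_k$ are positive definite. For $j\equiv k$, (S8) gives
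$$[V_k]_j=\begin{cases}I,&j<k,\\ \operatorname{diag}(1,y_k)-w_kw_k^{\mathsf T},&j=k,\\ \operatorname{diag}(1+2e_{j-1}b_{j-1},\,y_j)-2w_jw_j^{\mathsf T},&j>k.\end{cases}$$
The middle matrix is positive semidefinite with kernel spanned by $v_k$, because $a_k+b_k/y_k=1$.

By the Schur complement criterion, the last matrix is positive definite exactly when
$$\frac{a_j}{1+2e_{j-1}b_{j-1}}+1-a_j<\frac12 .$$
Substituting $b_{j-1}$, this is equivalent to
$$2(1-a_{j-1})(e_{j-1}+2e_0e_1a_j)(2a_j-1)>1 .$$
By (S6), for odd $j$ the left side is at least $2(0.45)(1.2)(0.99)(0.98)>1.04$. For even $j$ it is at least $e_1/500>1$.

Therefore $V_k\ge_k0$. Adding $W_k$ changes only block $k$ in this parity, where the matrix becomes $\operatorname{diag}(1,y_k)$. Hence $(V_k+W_k)^{[k]}>0$.

*Step 5: the chain.* For $\lambda>0$ put $\Delta_k=\lambda^k\jmath_k(v_kv_k^{\mathsf T})$. Then $\Delta_k\ge_k0$, $\Delta_q\ne0$, and $\operatorname{Tr}[V_k\Delta_k]=0$.

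Given an adapted $X_0$, set $X_k=X_0+2\sum_{i=1}^k\Delta_i$. Extend the notation by $\Sigma_0=X_0$, $\Sigma_{q+1}=X_q$, and $\Delta_0=\Delta_{q+1}=0$. Then $(X_k)$ is a closed chain exactly when $\Sigma_k\ge_k0$ for $0\le k\le q+1$. Also,
$$\Sigma_k-\Sigma_j=\Delta_j+2\sum_{j<i<k}\Delta_i+\Delta_k\qquad(j<k). \tag{S10}$$

Let $u_j\in\mathbb R^2$ be a unit vector orthogonal to $w_j$, and let $\mu>0$. By Step 3 we can choose $X_0$ so that $[\Sigma_j]_j=\mu u_ju_j^{\mathsf T}$ for all $1\le j\le q$. This ensures $\operatorname{Tr}[W_j\Sigma_j]=0$.

Now let $0\le k\le q+1$ and $1\le j\le q$, with $j\equiv k$ and $j\ne k$. Then
$$[\Sigma_k]_j=\mu u_ju_j^{\mathsf T}+Q_{jk},\qquad Q_{jk}=[\Sigma_k-\Sigma_j]_j,$$
and $Q_{jk}$ does not depend on $\mu$. Equations (S8) and (S10) give
$$w_j^{\mathsf T}Q_{jk}w_j=\begin{cases}\lambda^j-2\lambda^{j+1}e_{j+1}a_{j+1}b_j,&j<k,\\[2pt] 2\lambda^{j-1}e_{j-1}a_jb_{j-1}/y_{j-1}^2-\lambda^j,&j>k.\end{cases}$$
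Choose $\lambda$ so small that all these numbers are positive. In the orthogonal basis $(u_j,w_j)$, the matrix $[\Sigma_k]_j$ then has a positive second diagonal entry, and $\mu$ increases only the first. For sufficiently large $\mu$, all these matrices are positive definite.

Finally, add a large multiple of $\Omega$ to $X_0$. This changes no block matrix and makes the remainders of every $\Sigma_k$ positive definite. We obtain a closed chain with $X_0\ne0$ that satisfies all hypotheses of Lemma S4.

*Step 6: dimensions.* Lemma S4 and the monotonicity of the hierarchies give both inequalities of Theorem 2 for all $p\le q-2$.

Let $g_1,g_2$ be the local dimensions in Lemma S5, which are now absolute constants. Take $d_0=6\max\{g_1,g_2\}$ and $\ell_i=\lfloor d_i/g_i\rfloor\ge6$. By (S7),
$$q-2\ge\frac{(\ell_1-1)(\ell_2-2)}2-3\ge\frac{\ell_1\ell_2}6\ge\frac{d_1d_2}{24g_1g_2}.$$

Embed the state in $\mathbb C^{d_1}\otimes\mathbb C^{d_2}$ by padding with zeros. Chains extend by zeros, and they compress under local coordinate projections without increasing their final trace. The embedding therefore preserves both hierarchies, and by Fact B it preserves the cost. Theorem 2 follows with $c=1/(24g_1g_2)$. ∎
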